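# The SIS epidemic with positive mutual or target Hebbian learning dies out in quasi-polynomial time on every finite network

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the contact process and the susceptible-infected-susceptible (SIS) epidemic with the Hebbian rules of Engedal, Juhász and Kovács, in which a successful activation multiplies the weight of a connection by a factor $r$. Under two of these rules, mutual and target learning, the activated site learns. We prove that both exclude an exponentially long-lived endemic state for every fixed $r>1$. On every network of $n$ sites, from every initial active set, and for all activation rates between two fixed powers of $n$, the mean extinction time is at most $n^{O(\log n)}$. This covers scale-free networks, where the lifetime without learning is exponential in $n$ at every infection rate. For mutual learning with bounded degrees and a fixed rate, the bound improves to $O(n^2)$. The general bound is false for the third rule, source learning. We also prove that under mutual learning with $r>1$ each site of $\mathbb Z^d$ is activated only finitely often, for every dimension, rate and translation-invariant initial state. The same holds on unimodular networks of bounded degree. Under both mutual and target learning, a single seed nevertheless survives with positive probability when $d\ge2$ and the rate is large.

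## Introduction

Whether individuals can end an epidemic by adapting to their own experience is a basic question about spreading on networks. Its standard setting is the contact process (CP) [1,2] and the closely related SIS model, in which active sites recover spontaneously and activate their neighbors. On a finite network the activity always stops eventually, so the active, or endemic, phase is recognized by its lifetime.

Without adaptation this phase is very robust. If the rate per edge exceeds the one-dimensional critical value, the mean lifetime from the fully active state is exponential in the number of sites $n$ on every connected graph of bounded degree [3]. It is nearly exponential on every connected graph [4]. On scale-free random graphs the threshold vanishes, and the lifetime is exponential at every positive rate [3,5,6]. Several natural countermeasures leave the phase in place. Temporary immunity does not restore a threshold on scale-free graphs [7], and temporary avoidance of infected neighbors on $\mathbb Z^d$ is overcome by a large enough rate [8]. Isolation is studied in Ref. [9].

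Engedal, Juhász and Kovács [10] introduced a different form of adaptation. Each site keeps its total activation rate, but divides it among its neighbors according to weights that are multiplied by $r$ after successful activations. The update is made by the sender (source learning), by the receiver (target learning), or by both (mutual learning). From simulations and mean-field theory they concluded that positive reinforcement, $r>1$, removes the active phase on lattices. They also suggested that the SIS model on scale-free networks might keep an active phase, separated from an inactive one by a transition.

We show that, measured by the lifetime, no network has such a phase when the receiver learns. For mutual or target learning, any fixed $r>1$ and any fixed infection rate, the mean lifetime is at most $n^{O(\log n)}$ on all graphs (Theorem 1). For mutual learning we also prove the loss of the active phase in infinite volume, for translation-invariant initial states in every dimension (Theorem 2). Ref. [10] further reports that both rules localize the activity for all $r>1$. For a single seed this fails when $d\ge2$ and the rate is large (Theorem 3).

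The closest rigorous work concerns strongly reinforced walks [11–13] and systems of competing Pólya urns on graphs [14,15]. From it we borrow the idea that an edge which falls far behind may never be used again. Forests of surviving edges appear in Ref. [14], and percolation of graphs with one outgoing edge per site is studied in Ref. [16]. In the urn systems, sites fire according to fixed clocks and every choice is reinforced. Here the process generates its own firing times, and an attempt on an active neighbor has no effect, so a preferred edge may receive almost no reinforcement. Our estimates therefore have to hold whatever the surrounding activity does.

Section I defines the model and states the main estimate. Section II treats finite networks and Section III treats infinite systems. After the Discussion, Appendix A proves the main estimate and Appendix B gives the counterexample for source learning.

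## I. Model and Methods

Let $G=(V,E)$ be a simple graph without isolated sites, and let $d_x$ be the degree of $x$. We write $\eta_t(x)=1$ if $x$ is active at time $t$, and $\eta_t(x)=0$ otherwise. An active site recovers at rate $1$. An active site $x$ activates an inactive neighbor $y$, an event written $x\to y$, at rate

$$
\lambda_x\,\frac{r^{u_{xy}}}{\sum_{z\sim x}r^{u_{xz}}}. \tag{1}
$$

The *counts* $u_{xy}$ start at zero. The activation $x\to y$ adds one to $u_{xy}$ under source learning, to $u_{yx}$ under target learning, and to both under mutual learning. The CP of Ref. [10] has $\lambda_x=\lambda$. For the SIS model we take $\lambda_x=\lambda d_x$, which gives rate $\lambda$ per edge when $r=1$.

Throughout, $r>1$, and $\Lambda\ge2$ is an integer such that

$$
d_x\le\Lambda,\qquad \Lambda^{-1}\le\lambda_x\le\Lambda\qquad\text{for all }x. \tag{2}
$$

The rates are then bounded and local, so on an infinite graph the process is constructed from independent Poisson clocks in the usual way. The letter $C$ denotes constants that depend only on $r$. The letter $Q$ denotes quantities of the form $\exp(C\log^2\Lambda)$. Both may change from line to line, and $Q$ absorbs fixed powers of $\Lambda$. Table I summarizes the results.

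**Table I. Results for $r>1$.** In the first column the rates lie between fixed powers of $n$. A dash means that the case is not treated here.

| | Mean lifetime on $n$ sites | $\mathbb Z^d$, translation-invariant start | $\mathbb Z^d$, $d\ge2$, one seed, large $\lambda$ |
|---|---|---|---|
| mutual | at most $n^{O(\log n)}$ | every site eventually stays inactive | can survive |
| target | at most $n^{O(\log n)}$ | – | can survive |
| source | can exceed $e^n$ | – | – |

Unless stated otherwise, the rule is mutual or target. Define the *level* of a site and its *deficit* toward a neighbor by

$$
M_x=\max_{z\sim x}u_{xz},\qquad g_{xy}=M_x-u_{xy}.
$$

The rate (1) lies between $\Lambda^{-2}r^{-g_{xy}}$ and $\Lambda r^{-g_{xy}}$. The deficit of an activation $x\to y$ is the value of $g_{xy}$ just before it.

An activation in either direction is a *use* of the edge $xy$. A transition changes each deficit by at most one. A use of $xy$ does not increase $g_{xy}$ or $g_{yx}$, and no other transition decreases them. Just after a use, both endpoints are active.

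Our first tool bounds the time spent in states from which a desired event can be reached in a few steps. A transition *involves* $x$ if it is the recovery of $x$ or an activation from or to $x$. These transitions have total rate at most $2\Lambda^2$, and only they change the state of $x$ or its counts $u_{xz}$.

An *$L$-script* consists of a set $U$ of at most four sites and a list of at most $L$ transitions inside $U$. Each listed transition must be possible when its turn comes, and must be a recovery or an activation of deficit at most $L$. The script is *followed* if the next transitions involving $U$ are exactly those listed. Whatever happens elsewhere, this has conditional probability at least

$$
q_L=(8\Lambda^4r^L)^{-L}.
$$

When $x$ is active, to *drive* $x\to y$ means to list the recovery of $y$, if $y$ is active, and then the activation $x\to y$.

**Lemma 1.** *Let $s\le T$ be stopping times, let $\mathcal S$ be a set of states, and let $Y$ be the time spent in $\mathcal S$ during $[s,T)$. Expectations are conditional on the past at $s$.*

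*(a) Suppose that certain transitions are marked, and that $J$ of them occur in $(s,T)$. Suppose that from each state of $\mathcal S$ visited in $[s,T)$ there is an $L$-script such that, if it is followed and completed before $T$, a marked transition occurs while it runs. Then $\mathbb EY\le(L/q_L)(1+\mathbb EJ)$.*

*(b) Suppose that membership in $\mathcal S$ depends only on the states and counts of $k$ given sites. The mean number of transitions in $(s,T)$ that involve these sites and end in $\mathcal S$ is at most $1+2k\Lambda^2\,\mathbb EY$.*

*Proof.* (a) At the first visit to $\mathcal S$, start a trial by choosing such a script and waiting until it is completed or violated. Start the next trial as soon as the state is again in $\mathcal S$, and continue until $T$. Some site of $U$ is active throughout a trial, so a trial has mean duration at most $L$. Each script is followed with probability at least $q_L$, and at most $J+1$ are followed. The mean number of trials is therefore at most $(1+\mathbb EJ)/q_L$.

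(b) After each transition counted, the next transition involving the $k$ sites starts from $\mathcal S$. It occurs before $T$, except possibly for the last one counted. Such transitions have rate at most $2k\Lambda^2$. ∎

Given an integer $H\ge2$, we say that $x$ *holds* the edge $xy$ if $u_{xy}\ge u_{xz}+H$ for all its other neighbors $z$. Equivalently, $g_{xz}\ge H$ for all these $z$. A site holds at most one edge, and it can come to hold an edge only through a use of that edge.

An edge held by neither endpoint is *loose*. A *loose use* is a use of an edge that was loose just before. The main estimate says that loose uses are few.

For mutual learning, put $\zeta=\infty$ and allow $G$ to be infinite. For target learning, assume that $G$ has $n\le\Lambda$ sites and that $\Lambda$ exceeds a suitable constant depending on $r$. In that case let $\zeta$ be the time of the first activation with deficit at least $\Lambda$.

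**Proposition 1.** *There is an integer $H$ with $2\le H\le C\log\Lambda$ such that the following statements hold, conditionally on the past at any stopping time $s<\zeta$.*

*(i) If $g_{xy}(s)\ge H$, the probability that the next use of $xy$ is $x\to y$ and precedes $\zeta$ is at most $1/4$.*

*(ii) The mean number of loose uses of any given edge in $(s,\zeta)$ is at most $Q$.*

*(iii) Under target learning, suppose that $g_{xz}\le H\le g_{zx}$ at time $s$. The mean time that $x$ spends active before this condition fails or $\zeta$ occurs is at most $Q$.*

The proof is in Appendix A. From now on we use this $H$, and a script means an $L$-script with $L=12H$. Then $L/q_L\le Q$.

## II. Positive reinforcement on finite networks

Let $\tau$ be the first time at which no site is active.

**Theorem 1.** *Let $r>1$, let $G$ have $n$ sites, and assume (2). There is a constant $C$, depending only on $r$, such that for every initial active set*

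$$
\mathbb E\tau\le n^2\exp(C\log^2\Lambda)\qquad\text{under mutual learning,}
$$

$$
\mathbb E\tau\le \exp\big(C\log^2(n\Lambda)\big)\qquad\text{under target learning.}
$$

For the CP or the SIS model with fixed $\lambda>0$, condition (2) holds with $\Lambda=O(n)$ on every graph. Hence $\mathbb E\tau\le n^{O(\log n)}$ under both rules. The mean total number of activations, which is at most $n\Lambda\,\mathbb E\tau$, obeys the same bound. If the degrees are bounded, $\Lambda$ is a constant and mutual learning gives $\mathbb E\tau=O(n^2)$.

### A. Activity between loose uses

An *epoch* starts at a stopping time $s<\tau\wedge\zeta$. It ends at the next loose use, at $\zeta$, or at $\tau$, whichever comes first. Let $F_t$ be the set of edges that are held at time $t$. During an epoch $F_t$ can only shrink, and only its edges are used. A site holds at most one edge, so each component of $(V,F_t)$ contains at most one cycle.

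**Lemma 2.** *During an epoch, the mean time for which no active site lies on a cycle of $F_t$ is at most $nQ$, conditionally on the past at its start.*

*Proof.* For $xv\in F_s$, call the ordered pair $(x,v)$ *shut* at time $t$ if two conditions hold: $g_{xv}\ge H$, and the component of $v$ in $F_t\setminus\{xv\}$ contains neither $x$ nor an active site. Within the epoch, a shut pair can reopen only through $x\to v$, and this must be the next use of the edge. By Proposition 1(i), each of the at most $2n$ pairs becomes shut at most twice on average.

Call a site *dead* if its component in $F_t$ has no active site. It then stays dead for the rest of the epoch. Mark the transitions at which a pair becomes shut or a site becomes dead. Their mean number is at most $5n$.

By Lemma 1(a), it remains to find a script that produces a marked transition. Let $K$ be a component of $F_t$ containing an active site, and assume that no active site lies on a cycle.

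Suppose first that $K$ has a cycle. The sites of the cycle are all needed to hold its edges. By induction on the distance from the cycle, every other site of $K$ holds the edge leading toward the cycle. Let $v$ be an active site of $K$ farthest from the cycle, and let $x$ be its neighbor in the direction of the cycle. The site $x$ holds an edge other than $xv$, so $g_{xv}\ge H$. The recovery of $v$ shuts $(x,v)$.

Now suppose that $K$ is a tree. Let $S$ be the smallest subtree containing its active sites, so that all leaves of $S$ are active. There are three cases.

1. If $S$ has at most two sites, their recovery makes all sites of $K$ dead.

2. If $S$ has a leaf $v$ whose neighbor $x$ in $S$ satisfies $g_{xv}\ge H$, the recovery of $v$ shuts $(x,v)$.

3. Otherwise, take distinct leaves $v,v'$, with neighbors $x,x'$ in $S$. Since $g_{xv}<H$, the site $x$ holds no edge except possibly $xv$. Likewise $x'$ holds no edge except possibly $x'v'$. If $x\ne x'$, the path between them would have more edges than sites able to hold them. Hence $x=x'$, and $x$ holds neither leaf edge. It follows that $v$ holds $vx$, so $g_{vx}=0$. Drive $v\to x$ a total of $2H$ times. Under either rule this raises $u_{xv}$ by $2H$, and so makes $g_{xv'}\ge H$. The recovery of $v'$ then shuts $(x,v')$. ∎

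### B. Mutual learning model

Here $u_{xy}=u_{yx}$, so each edge has a single count. On a cycle of held edges each site would hold the next edge, and the counts would increase strictly all the way around. Thus $F_t$ is always a forest, and by Lemma 2 each epoch has conditional mean length at most $nQ$.

Divide $[0,\tau)$ into consecutive epochs. By Proposition 1(ii), their mean number is at most $1+|E|Q\le nQ$. Summing over the epochs gives $\mathbb E\tau\le n^2Q$, the first bound of Theorem 1. ∎

### C. Target learning model

Enlarge $\Lambda$ so that it meets the assumptions of Proposition 1. Cycles of held edges are now possible, and we must bound the time for which they carry activity.

Consider an epoch starting at $s$. The cycles of $F_s$ are disjoint, and no new cycle appears during the epoch. While a cycle persists, each of its sites $x$ holds the edge to its successor $z$, so $g_{xz}=0$ and $g_{zx}\ge H$. The orientation cannot reverse in a single transition, because $H\ge2$. By Proposition 1(iii), the mean time for which some site on a cycle is active is at most $nQ$.

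Combining this with Lemma 2 and Proposition 1(ii), and using $n\le\Lambda$, we obtain

$$
\mathbb E\big[\tau\wedge\zeta-s\mid\text{past at }s\big]\le Q\qquad\text{on }\{s<\tau\wedge\zeta\}. \tag{3}
$$

It remains to remove the cutoff $\zeta$. For an integer $k\ge\Lambda$, let $\zeta_k$ be the time of the first activation with deficit at least $k$. Our assumptions remain true with $k$ in place of $\Lambda$. Hence (3) holds for $\zeta_k$, with the bound $B_k=\exp(C\log^2k)$.

Activations with deficit at least $k$ have total rate at most $k^3r^{-k}$. Therefore $\mathbb P(\zeta_k<\infty)\le k^3r^{-k}B_k$. A deficit $k$ needs at least $k$ earlier transitions, so $\zeta_k$ increases to infinity. Applying (3) for $\zeta_{k+1}$ at the time $\zeta_k$ gives

$$
\mathbb E\tau=\mathbb E[\tau\wedge\zeta_\Lambda]+\sum_{k\ge\Lambda}\mathbb E[\tau\wedge\zeta_{k+1}-\tau\wedge\zeta_k]
\le B_\Lambda+\sum_{k\ge\Lambda}k^3r^{-k}B_kB_{k+1}.
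$$

The last sum is bounded by a constant depending only on $r$. This completes the proof of Theorem 1. ∎

### D. Source learning model

If only the sender learns, activity running around a cycle strengthens the orientation of that cycle. These are the ant mills of Refs. [10,13], and they make the restriction to two rules necessary.

**Proposition 2.** *Consider source learning with $r>1$ on a ring of $n$ sites, with $\lambda_x=n^4$ and all sites initially active. Then $\mathbb E\tau\ge e^n$ for all large $n$.*

The proof is in Appendix B.

## III. Infinite systems

### A. Loss of the active phase under mutual learning

A random rooted graph with marks, with root $o$, is *unimodular* if it satisfies the mass transport principle [17,18]

$$
\mathbb E\sum_x f(o,x)=\mathbb E\sum_x f(x,o). \tag{4}
$$

Here $f$ is any nonnegative measurable function of the marked graph and two of its sites that is invariant under isomorphisms. Examples are $\mathbb Z^d$ with translation-invariant marks, regular trees with automorphism-invariant marks, and local limits of finite marked graphs. If the graph, the rates and the initial state are jointly unimodular, then so is the graph marked with the whole trajectory, because the trajectory is built from independent clocks.

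**Theorem 2.** *Consider mutual learning with $r>1$. Suppose that the graph, the rates and the initial active set form a unimodular network satisfying (2) with a deterministic $\Lambda$. Then almost surely every site is activated only finitely many times.*

In particular, for every $d\ge1$, $\lambda>0$ and $r>1$, the density of the CP with mutual learning on $\mathbb Z^d$ tends to zero from the fully active state.

*Proof.* Call an edge *live* if it is used infinitely often, and let $D_x$ be the number of live edges at $x$. By unimodularity it is enough to show that $p=\mathbb P(D_o\ge1)$ is zero.

If an edge is loose at some time, its next use is a loose use. Proposition 1(ii) therefore implies that each live edge is held at all sufficiently late times.

*Step 1: pendant edges.* We show that if $xv$ is the only live edge at $v$, then $D_x\ge2$, and both endpoints hold $xv$ at all late times.

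After each use of $xv$, there is a probability bounded below that both endpoints recover before any other transition involves them. So this happens infinitely often. Each time, another edge at $x$ or $v$ must be used before $xv$ is used again. Hence $D_x\ge2$. The site $v$ eventually holds $xv$ because its other counts stay bounded.

To treat $x$, fix an integer time $s$. Let $T$ be the first later use of an edge at $v$ other than $xv$. Mark the transitions at which the condition "$v$ is inactive and $g_{xv}\ge H$" becomes true. Before $T$, this condition can end only through $x\to v$. By Proposition 1(i), the mean number of marked transitions in $(s,T)$ is at most $2$.

Suppose that $xv$ is used at a moment when $x$ does not hold it. Just afterwards $x$ and $v$ are active, and $g_{xx'}\le H$ for some $x'\ne v$. From such a state, driving $x\to x'$ a total of $2H$ times and letting $v$ recover produces a marked transition. By Lemma 1, only finitely many such uses occur before $T$. If $xv$ is the only live edge at $v$, then $T=\infty$ for some $s$, and so $x$ holds $xv$ at all late times.

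*Step 2: the live edges form doubly infinite paths.* Let $k_t(e)$ be the number of endpoints that hold $e$ at time $t$. A site holds at most one edge, so (4) gives

$$
\mathbb E\sum_{y:\,oy\text{ live}}k_t(oy)\le2p .
$$

By Step 1, every live edge $oy$ satisfies

$$
\liminf_{t\to\infty}k_t(oy)\ge1+\mathbf 1\{D_o=1\}+\mathbf 1\{D_y=1\}.
$$

Put $\ell=\mathbb P(D_o=1)$. Fatou's lemma and (4) yield $\mathbb ED_o+2\ell\le2p$. On the other hand $\mathbb ED_o\ge2p-\ell$, with equality only if $D_o\le2$ almost surely. Hence $\ell=0$ and $D_o\in\{0,2\}$ almost surely. A live cycle is impossible, because held edges form a forest. So the live edges form disjoint doubly infinite paths.

*Step 3: filling the valleys.* For a site $x$ with live edges $e$ and $f$, let $b_x(t)=|u_e(t)-u_f(t)|$, where $u_e$ is the count of $e$. This is the absolute value of the imbalance of Ref. [10], measured along the path. Set $b_x=0$ if $D_x=0$. We claim that

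$$
\mathbb E\,b_o(t)\le\mathbb E\big[\text{number of loose uses after time }t\text{ of edges at }o\big]. \tag{5}
$$

Fix $t$. For an integer $m\ge1$, an *$m$-valley* is a maximal run of consecutive live edges whose counts at time $t$ are less than $m$. A site $x$ is an endpoint of an $m$-valley for exactly $b_x(t)$ values of $m$.

Almost surely no $m$-valley is a half-line. To see this, let every site of such a valley send unit mass to its endpoint. Each site sends at most one unit and the endpoint receives infinite mass, which (4) forbids.

Now consider a finite $m$-valley. All its edges are live, so they all reach count $m$ after time $t$. Take the use that brings the last of them to $m$. Just before this use the edge has count $m-1$, while both adjacent edges of the path have count at least $m$. So it is a loose use.

Let each endpoint of the valley send mass $1/2$ to each endpoint of that edge. The root sends total mass $b_o(t)$. A given use determines both $m$ and the valley, so it brings mass at most $1$ to each endpoint of its edge. This proves (5).

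By Proposition 1(ii) and dominated convergence, the right side of (5) tends to zero as $t\to\infty$. But a live edge $oy$ is held at all late times, and then $b_o+b_y\ge H$. By Fatou's lemma and (4),

$$
2Hp\le\liminf_{t\to\infty}\mathbb E\sum_{y:\,oy\text{ live}}\big(b_o(t)+b_y(t)\big)=4\liminf_{t\to\infty}\mathbb E\,b_o(t)=0 .
$$

Thus $p=0$. ∎

### B. Spreading from a single site

A front that moves through unvisited sites meets weights that have not yet adapted. This allows a contour argument of the kind used for epidemics with permanent immunity [19].

**Theorem 3.** *Let $d\ge2$ and $1<r<\infty$. For the CP with mutual or target learning on $\mathbb Z^d$, started from one active site, the probability that the activity never dies out tends to $1$ as $\lambda\to\infty$.*

*Proof.* Associate a race with each ordered pair $(x,y)$ of neighbors. It starts when $x$ is first active. It is won as soon as $y$ has been active, even if this happens before the start. It is lost if, after the start and before it is won, a site within distance $1$ of $x$ recovers.

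While the race runs, no edge at $x$ has been used twice, so $M_x\le1$. The race is therefore won at rate at least $\lambda/(2dr)$ and lost at rate at most $2d+1$. Put $\delta=2dr(2d+1)/\lambda$, and take $\lambda$ so large that $\delta<1$. The process that equals $\delta$ until the race is decided, $0$ after a win and $1$ after a loss is a supermartingale.

Take $k$ races whose first sites are at mutual distance at least $3$. Their supermartingales have no common jumps, so their product is also a supermartingale. All $k$ races are thus lost with probability at most $\delta^k$.

If the process dies out, the set $A$ of sites that are ever active is finite. In a coordinate plane through the seed there is then a dual circuit around the seed, each edge of which separates an inner site $x\in A$ from an outer site $y\notin A$. All these races are lost.

There are at most $m3^m$ such circuits of length $m$. A planar ball of radius $2$ has $13$ sites, each with four planar edges. So from each circuit we can select at least $m/52$ pairs whose inner sites are at mutual distance at least $3$. The extinction probability is at most $\sum_{m\ge4}m3^m\delta^{m/52}$, which tends to zero as $\lambda\to\infty$. ∎

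## Discussion

Mutual and target learning never lower the total rate at which a site makes contacts. For any fixed $r>1$ and fixed infection rate, they still reduce the lifetime to at most $n^{O(\log n)}$ on every network. Long survival needs many alternative routes of reinfection, and a site keeps several routes open only while their counts are nearly tied. Edges that depend on such ties can be used only a limited number of times, and the held edges that remain cannot sustain activity for long. Hubs make ties harder to break, but their degrees enter only through the factor $\exp(C\log^2\Lambda)$.

For mutual learning, Theorems 2 and 3 show that the two usual simulation protocols disagree when $d\ge2$ and $\lambda$ is large. A single seed can survive forever, while the fully active lattice dies out at every site. Ref. [10] observed a separation of this kind for negative reinforcement. It also occurs for every finite positive reinforcement, already in the plane.

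Several questions remain open. We do not know whether the factor $\log n$ in the exponent is needed on any network. Our constants diverge as $r\downarrow1$ and do not describe the crossover to the ordinary CP. Theorem 2 does not cover target learning, unbounded degrees, or initial states such as a single seed. In particular, our result for scale-free networks concerns the lifetime of finite systems and says nothing about the density in their infinite limit.

## Appendix A: Loose uses

We prove Proposition 1. Expectations are conditional on the past at the stopping time $s<\zeta$, and events are counted in $(s,\zeta)$.

### 1. Sealed edges

For each rule we show below, without reference to $H$, that

$$
\mathbb E\int_s^\zeta\eta_t(x)\,r^{-[M_x(t)-M_x(s)]}\,dt\le\Theta,\qquad 1\le\Theta\le C\Lambda^8, \tag{A1}
$$

for every site $x$ and every stopping time $s<\zeta$. Let $H$ be the least integer $H\ge2$ for which $\varepsilon=\Lambda\Theta r^{-H}$ satisfies

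$$
(1+\Lambda\Theta)\,\varepsilon\le1/4. \tag{A2}
$$

Then $H\le C\log\Lambda$.

Suppose that $g_{xy}(s)\ge H$. Until the next use of $xy$ we have $g_{xy}(t)\ge H+M_x(t)-M_x(s)$. Integrating the rate of $x\to y$ and using (A1) gives

$$
\mathbb P(\text{the next use of }xy\text{ is }x\to y\text{ and precedes }\zeta)\le\varepsilon. \tag{A3}
$$

This proves (i).

Write $x\Rightarrow y$ if $g_{xy}\le H$. Call the edge $xy$ *sealed* if neither $x\Rightarrow y$ nor $y\Rightarrow x$. A sealed edge stays sealed until it is used, and by (A3) it is used again with probability at most $1/2$. On average, therefore, each edge becomes sealed at most twice and is used while sealed at most once.

Just after a loose use of an unsealed edge $xy$, the state has the following property:

$$
\begin{gathered}
x\text{ and }y\text{ are active},\quad xy\text{ is not sealed},\\
x\Rightarrow x'\text{ and }y\Rightarrow y'\text{ for some }x'\ne y,\ y'\ne x.
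\end{gathered} \tag{A4}
$$

By Lemma 1(b), statement (ii) follows once we show that the mean time spent in states satisfying (A4) is at most $Q$.

### 2. Mutual learning model

If $x$ is active, driving $x\to y$ along an edge of zero deficit raises $M_x$. Apply Lemma 1(a) with $L=2$, no marked transitions, and $T$ equal to the next rise of $M_x$. It shows that the mean active time of $x$ at each level is at most $2/q_2$. Summing over levels proves (A1) with $\Theta=2r/[(r-1)q_2]$.

From a state satisfying (A4), drive $x\to x'$ a total of $2H+1$ times, and then drive $y\to y'$ equally often. This is a script, also when $x'=y'$. It raises both $M_x$ and $M_y$ by more than $H$ without using $xy$, so it seals $xy$. Apply Lemma 1(a), marking the transitions that seal $xy$. The mean time spent in (A4) is at most $3L/q_L\le Q$, which proves (ii). ∎

### 3. Target learning model

Under target learning an activation changes only the counts of the activated site. A site therefore cannot raise its own level by sending, and a neighbor of large deficit can activate it many times while its level stays fixed. We first show that such one-way supply has no cycles.

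**Lemma 3.** *For $s<\zeta$, draw an arc from $v$ to $x$ whenever $g_{vx}(s)<\Lambda$ and $g_{xv}(s)\ge2\Lambda$. The resulting directed graph is acyclic.*

*Proof.* Let $\sigma_x=\inf\{t\ge0:M_x(t)\ge M_x(s)-\Lambda\}$. Given an arc from $v$ to $x$, let $t'\le s$ be the time of the last activation $x\to v$, or $0$ if there was none. Then

$$
M_v(t')\ge u_{vx}(t')=u_{vx}(s)>M_v(s)-\Lambda,
$$

so $\sigma_v\le t'$. Since $t'<\zeta$, we also have $g_{xv}(t')<\Lambda$. Hence

$$
M_x(t')<u_{xv}(s)+\Lambda\le M_x(s)-\Lambda,
$$

so $\sigma_x>t'$. Thus $\sigma$ increases strictly along every arc. ∎

**Lemma 4.** *Call $x$ frozen at time $t\in[s,\zeta)$ if $M_x(t)<M_x(s)+\Lambda$. The mean time for which some frozen site is active is at most $4\Lambda^4$.*

*Proof.* Consider an activation $v\to x$ at a time $t\in(s,\zeta)$ after which $x$ is still frozen. Call it regular if $g_{xv}\ge2\Lambda$ throughout $[s,t)$.

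Once $g_{xv}$ has been below $2\Lambda$, we have $u_{xv}>M_x(s)-2\Lambda$. Each activation $v\to x$ raises $u_{xv}$, which must stay below $M_x(s)+\Lambda$ while $x$ is frozen. So each ordered pair has fewer than $3\Lambda$ irregular activations, and there are at most $3n\Lambda^2$ in all.

If the activation is regular, then $x\to v$ has not occurred in $(s,t)$, by the definition of $\zeta$. Hence

$$
\Lambda>g_{vx}(t-)=g_{vx}(s)+M_v(t-)-M_v(s).
$$

It follows that $v$ is frozen, and that the graph of Lemma 3 has an arc from $v$ to $x$.

Label the sites $1,\dots,n$ so that labels increase along arcs. Let $Z_t$ be the least label of an active frozen site, or $n+1$ if there is none. Then $Z_t$ decreases only at irregular activations, each time by at most $n$. It therefore increases at most $n+3n^2\Lambda^2\le4\Lambda^4$ times. While $Z_t\le n$, it increases at rate at least $1$, through the recovery of the site with that label. ∎

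Applying Lemma 4 each time $M_x$ has risen by a further $\Lambda$ proves (A1) with $\Theta=4\Lambda^4r/(r-1)$. We take $\Lambda$ large enough that $H<\Lambda$.

*Proof of (iii).* Let $T$ be the first time at which $g_{xz}\le H\le g_{zx}$ fails or $\zeta$ occurs. Let $s'$ be the earlier of $T$ and the time at which $M_x$ has risen by $\Lambda$. By Lemma 4, the mean active time of $x$ in $[s,s')$ is at most $\Theta$. So the mean number of activations $x\to z$ in this interval is at most $\Lambda\Theta$.

If $s'<T$, then $M_x$ has risen by more than $H$ while $g_{xz}\le H$, so $z\to x$ has occurred in $(s,s']$. The first such activation is the next use of $xz$ after $s$, or after one of the activations $x\to z$ just counted. At each of those times $g_{zx}\ge H$. By (A3) and (A2),

$$
\mathbb P(s'<T)\le(1+\Lambda\Theta)\varepsilon\le1/4 .
$$

Restarting at $s'$ and summing a geometric series bounds the mean active time of $x$ before $T$ by $2\Theta\le Q$. ∎

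*Proof of (ii).* Call a state *unstable* if some script from it seals an edge that is not yet sealed. The mean total number of sealings is at most $2|E|$, and $n\le\Lambda$. By Lemma 1, the mean time spent in unstable states is at most $Q$. So is the mean number of transitions that end in them.

We use the following sufficient condition for instability. The site $x$ has distinct neighbors $a,b$ such that

$$
x\Rightarrow a,\qquad a\not\Rightarrow x,\qquad g_{xb},\,g_{bx}\le H+1,\qquad x\text{ or }b\text{ is active}. \tag{A5}
$$

Indeed, let $x$ activate $b$ if $b$ is inactive, and then drive $b\to x$ a total of $2H+2$ times. This raises $M_x$ by more than $H$ and seals $xa$.

For distinct neighbors $y,z$ of $x$, call $(y,x,z)$ a *fork at $x$* if

$$
x\Rightarrow y,\qquad x\Rightarrow z,\qquad z\not\Rightarrow x .
$$

We claim that a transition which creates this fork either uses a sealed edge or ends in an unstable state. One of the three conditions has just become true, and we consider them in turn.

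1. If $x\Rightarrow z$ has just become true, the transition was $z\to x$. The counts at $z$ did not change, so $xz$ was sealed before the transition.

2. If $x\Rightarrow y$ has just become true, the transition was $y\to x$. If $y\not\Rightarrow x$, then $xy$ was sealed before it. If $y\Rightarrow x$, then (A5) holds with $a=z$ and $b=y$.

3. If $z\not\Rightarrow x$ has just become true, then $z$ has just been activated and $g_{zx}=H+1$. If $y\not\Rightarrow x$, then (A5) holds with $a=y$ and $b=z$. If $y\Rightarrow x$, begin the script with $z\to x$ in case $x$ is inactive. After that, (A5) holds with $a=z$ and $b=y$.

This proves the claim, so each fork is created at most $Q$ times on average. By (iii), the mean active time of $x$ during each lifetime of the fork is at most $Q$, and the same holds for a fork already present at $s$. There are at most $n\Lambda^2$ triples. Hence the mean time for which there is a fork at some active site is at most $Q$.

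Finally, consider a state satisfying (A4) with no fork at $x$ or at $y$. Since $xy$ is not sealed, we may assume that $x\Rightarrow y$. The absence of a fork at $x$ gives $y\Rightarrow x$ and $x'\Rightarrow x$. The absence of a fork at $y$ then gives $y'\Rightarrow y$.

Let $x$ activate $x'$ if necessary, and drive $x'\to x$ a total of $2H+1$ times. Then do the same with $y$ and $y'$. All the deficits used are at most $H+1$, also when $x'=y'$, and there are at most $8H+6\le L$ transitions. This script seals $xy$, so the state is unstable.

Every state satisfying (A4) is therefore unstable or has a fork at an active site. The mean time spent in such states is at most $Q$, which proves (ii). ∎

## Appendix B: An ant mill on a ring

We prove Proposition 2. Put $\lambda=n^4$. Let $\tilde{\mathbb P}$ be the law of the process in which the activations $x\to x-1$ are suppressed and all other rates are unchanged. The remaining activations $x\to x+1$ have rate at least $\lambda/2$. Write $u_x=u_{x,x+1}$.

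The likelihood ratio formula for jump processes gives $\mathbb E\tau\ge\tilde{\mathbb E}[\tau e^{-X}]$, where $X$ is the integrated rate of the suppressed activations. It satisfies

$$
X\le\sum_x\int_0^\infty\lambda\,r^{-u_x(t)}\,\eta_t(x)\,[1-\eta_t(x-1)]\,dt. \tag{B1}
$$

Under $\tilde{\mathbb P}$, the number of inactive sites rises at rate at most $n$. When it lies between $1$ and $n-1$, it falls at rate at least $\lambda/2$. Excursions from the fully active state start at rate $n$. In a given excursion, another recovery clock rings with probability at most $2/n^3$. By the gambler's ruin formula, the excursion ends in extinction with probability at most $(2/n^3)^{n-1}$.

Hence, with probability tending to one, $\tau\ge n^n$, and up to time $n$ no recovery clock rings while a site is inactive. On the latter event, $u_x(n)$ is at least the number of rings at $x+1$ by time $n$, minus one. So also $u_x(n)\ge n/2$ for all $x$, with probability tending to one.

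Only $x$ can activate $x+1$, so the mean active time of $x$ at each value of $u_x$ is at most $1+2/\lambda\le2$. Consider first the period before two sites are ever inactive together. At each value of $u_x$, the site $x-1$ recovers at most twice on average during this period, and each time stays inactive for a mean time at most $2/\lambda$. This period therefore contributes at most $4nr/(r-1)$ to the mean of (B1). The terms with $u_x\ge n/2$ contribute at most $Cn\lambda r^{-n/2}$, which tends to zero.

On the events described above, these two contributions cover all of (B1). By Markov's inequality, for large $n$ we have both $X\le Cn$ and $\tau\ge n^n$ with $\tilde{\mathbb P}$-probability at least $1/2$. Thus

$$
\mathbb E\tau\ge\tfrac12\,n^ne^{-Cn}\ge e^n
$$

for all large $n$. ∎
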